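# The Sample Complexity of Gaussian One-Class SVM with and without Margin Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much normal data an outlier detector needs in order to have Type I error at most $\lambda$ and a $1-\varepsilon$ fraction of the optimal One-Class SVM (OCSVM) margin. Suk and Kpotufe showed that $\tilde O((\varepsilon\lambda)^{-2})$ points suffice for their streaming method SONAR. For the Gaussian kernel in fixed input dimension $D$, we show that the minimax rate is $\Theta(\lambda^{-1}\log^{D-1}(1/\varepsilon))$ whenever $\log^{D-1}(1/\varepsilon)\le1/\lambda$. For smaller $\varepsilon$ the cost saturates: for $D\ge2$, attaining the *full* margin takes between $\Omega(\lambda^{-2})$ and $O(\lambda^{-2}\log(1/\lambda))$ points. We also prove that the optimal coreset size for Gaussian OCSVM is $\Theta(\log^{D-1}(1/\varepsilon))$. The lower bounds come from a transcendental decision boundary that is harder to learn than any fixed algebraic surface.

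## 1 Introduction

We consider outlier detection from normal data alone. A detector should rarely flag normal points, and subject to this it should accept as little as possible. OCSVM (Schölkopf et al., 2001) expresses the second goal through the margin of a hyperplane in a reproducing kernel Hilbert space (RKHS). On a changing stream, the number of points needed to meet both goals is also the time needed to recover from each change.

Suk and Kpotufe (2025) gave a finite-sample guarantee for both goals at once. After $\tilde O((\varepsilon\lambda)^{-2})$ steps, and with its threshold lowered by a factor $1-\varepsilon$, their algorithm SONAR has Type I error below $\lambda$ and loses an $O(\varepsilon)$ fraction of the margin. We ask how far any procedure can improve this bound for the kernel they work with, the Gaussian.

A natural first step is to truncate the kernel's Taylor series. This leaves about $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^D$ features, and suggests a sample size of that order over $\lambda$. The prediction fails in three ways. The correct exponent is $D-1$, because support vectors lie on a hypersurface. The $\log\log$ saving is lost, because this hypersurface need not be algebraic. Finally, the cost stays bounded as $\varepsilon\to0$, because a detector can spend part of its Type I budget to pay for its approximation error.

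### 1.1 Contributions

(a) We show that Gaussian OCSVM has coresets of size $O(\log^{D-1}(1/\varepsilon))$. As a result, OCSVM with a lowered threshold needs $O(\lambda^{-1}\log^{D-1}(1/\varepsilon))$ points.

(b) We show that an OCSVM solution on $n$ points can be replaced by one with $O(1/\lambda+\log^Dn)$ terms and no smaller margin, by giving up a $\lambda$ fraction of the points. This gives the rate $O(\lambda^{-2}\log(1/\lambda))$ at $\varepsilon=0$, even against SONAR's own population margin.

(c) We prove lower bounds for all procedures. They match (a) up to constants when $\log^{D-1}(1/\varepsilon)\le1/\lambda$, and match (b) up to a factor $\log(1/\lambda)$ otherwise.

(d) We deduce the same rates for recovery after an unknown changepoint.

## 2 Related Works

**Dimension-Free Guarantees.** The closest work is Suk and Kpotufe (2025, Corollary 7 and Theorems 8 and 11), which gives upper bounds only. Margin-based analyses (Schölkopf et al., 2001; see Hanneke and Kontorovich, 2026, for sharp SVM bounds) and sampling algorithms for enclosing balls (Ding, 2023) depend polynomially on the inverse slack. Bădoiu and Clarkson (2008) showed that enclosing balls have coresets of size $\lceil1/\varepsilon\rceil$, which is optimal in general. Standard compression arguments turn this into the rate $\tilde O(1/(\varepsilon\lambda))$. Without slack, the bounds we know of require a finite-dimensional class (Alon et al., 2003; Campi and Garatti, 2011).

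**Approximating the Gaussian Kernel.** Polylogarithmic rank bounds with exponent $D$ are standard; see Janz et al. (2026) for a recent treatment. Altschuler and Parrilo (2021) lower the exponent when the data lie on an algebraic variety. We make no such assumption, and our hypersurface is determined by the solution itself.

**Borrowed Techniques.** We adapt the block argument of Bousquet et al. (2020), the weights of Lewis (1978), and the rare-points argument of Ehrenfeucht et al. (1989). Lemma 14 is a quantitative relative of the symbolic-power containment of Ein et al. (2001), proved by the method of Demailly (1992). The link between bounded plurisubharmonic exhaustions and widths is classical (Aytuna, 1989). Lemma 17 was suggested by the transience of Brownian motion on the surface $e^x+e^y=1$ (Lyons and McKean, 1984).

## 3 Setup and Background

### 3.1 Preliminaries

As in Appendix A of Suk and Kpotufe, the data lie in a ball of diameter one, $\mathcal X=\{x\in\mathbb R^D:|x|\le1/2\}$, and $K(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be the RKHS and $\varphi(x)=K(x,\cdot)$. We measure margins in $\mathcal H$ itself, the space that SONAR's random features approximate. Constants $c,C>0$ depend only on $D$ and may change between occurrences.

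**Definition 1 (Detector).** A function $h\in\mathcal H$ accepts $x$ if $h(x)\ge1$. Its margin is $r(h)=1/\|h\|$, and its Type I error under $P$ is $\operatorname{err}(h)=P(h<1)$.

A hyperplane $(w,\rho)$ with $\rho>0$ corresponds to $h=w/\rho$. For nonempty $S\subset\mathcal X$, the OCSVM solution $f_S$ is the least-norm function accepting all of $S$. Write $r(S)=r(f_S)$ and $r^*=r(\operatorname{supp}P)$. Since $e^{1/8}\varphi(0)$ accepts $\mathcal X$, we have $1\le\|f_S\|\le e^{1/8}$.

**Definition 2 (Sample Complexity).** Let $n^*(\lambda,\varepsilon,\delta)$ be the least $n$ for which some possibly randomized procedure, given $n$ i.i.d. points from any $P$ on $\mathcal X$, outputs with probability at least $1-\delta$ a detector satisfying
$$\operatorname{err}(h)\le\lambda\qquad\text{and}\qquad r(h)\ge(1-\varepsilon)r^*.\tag{1}$$

Throughout, $\lambda,\delta\in(0,1/5]$ and $\varepsilon\in[0,1/50]$. We write $\ell(\varepsilon)=\log^{D-1}(1/\varepsilon)$, where $\ell\equiv1$ if $D=1$ and $\ell(0)=\infty$ otherwise.

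### 3.2 Background on the Gaussian RKHS

**Optimality Conditions.** For finite $S$, the function $f_S$ is the only one that accepts $S$ and is a nonnegative combination of features of points of $S$ where it equals $1$. Every $h$ accepting $S$ satisfies
$$\|h-f_S\|^2\le\|h\|^2-\|f_S\|^2.\tag{2}$$

**Analytic Structure.** The map $\varphi$ is $1$-Lipschitz, distinct points have linearly independent features, and members of $\mathcal H$ vanish at infinity on $\mathbb R^D$. The RKHS $\mathcal H_s$ of $K^s$ consists of the entire functions that are real on $\mathbb R^D$ and have finite norm
$$\|g\|_s^2=(s/\pi)^D\int_{\mathbb C^D}|g(z)|^2e^{-2s|\operatorname{Im}z|^2}\tag{3}$$
(Steinwart et al., 2006). Moreover,
$$|g(z)|\le\|g\|_s\,e^{s|\operatorname{Im}z|^2},\qquad\|gh\|_{s+t}\le\|g\|_s\|h\|_t,\tag{4}$$
the latter by Aronszajn (1950). *Symmetrizing* an entire function means replacing it by $(g(z)+\overline{g(\bar z)})/2$, which does not increase (3). We write $z=(z',z_D)$ and $z\cdot\zeta=\sum_iz_i\zeta_i$, without conjugation.

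## 4 Learning with a Small Margin Loss

We first show that every decision boundary is nearly low-dimensional in feature space, even if it is singular. All proofs are in Appendix A.

**Lemma 3 (Width of a Decision Boundary).** Let $\|f\|\le2$ and $\eta\in[0,1/2]$. There is a subspace of $\mathcal H$ of dimension at most $C\ell(\eta)$ that is within distance $\eta$ of $\varphi(x)$ for every $x\in\mathcal X$ with $f(x)=1$.

Since support vectors lie on the boundary, a few of them nearly determine the solution.

**Theorem 4 (Small Coresets).** Every finite $S\subset\mathcal X$ has a subset $T$ with $|T|\le C\ell(\varepsilon)$ and $r(T)\le(1+\varepsilon)r(S)$.

This yields a guarantee for OCSVM under the same threshold adjustment that SONAR uses.

**Theorem 5 (OCSVM with a Lowered Threshold).** Let $S$ be a sample of size $n\ge C\lambda^{-1}(\ell(\varepsilon)+\log(1/\delta))$. Then $f_S/(1-\varepsilon)$ satisfies (1) with probability at least $1-\delta$.

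## 5 Learning with No Margin Loss

No dimension-free analysis can reach $\varepsilon=0$. To see this, take the uniform distribution on the unit vectors $\frac12e_0+\frac{\sqrt3}2\sigma_je_j$, $1\le j\le d$, with unknown signs $\sigma_j$. Its margin exceeds $1/2$. A hyperplane with margin above $1/2$ accepts at most one sign in each coordinate, so $\Omega(d)$ points are needed.

The Gaussian RKHS is infinite-dimensional, but it escapes this example. Giving up a few points always gains more margin than is lost by passing to a short expansion.

**Theorem 6 (Sparsification without Margin Loss).** Let $S=(x_1,\dots,x_n)\in\mathcal X^n$, $n\ge2$, and $\mu\in(0,1)$. Some linear combination $h$ of at most $C(1/\mu+\log^Dn)$ of the $\varphi(x_i)$ has $r(h)\ge r(S)$ and rejects at most $\mu n$ of the $x_i$.

This suggests the following rule.

> **Algorithm 1 (Sparse OCSVM).** Let $m$ be the number of terms allowed by Theorem 6 for $\mu=\lambda/32$. Among combinations of $m$ sample features that reject at most $\frac{15}{16}\lambda n$ sample points, return one of least norm.

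Let $r_\lambda=\rho_\lambda/\|w_\lambda\|$ be SONAR's population margin, where $(w_\lambda,\rho_\lambda)$ minimizes
$$\tfrac12(\|w\|^2+\rho^2)-\lambda\rho+\mathbb E(\rho-w(X))_+.\tag{5}$$

**Theorem 7 (Full Margin).** Fix any $h^*$ with $\operatorname{err}(h^*)\le\frac78\lambda$. If
$$n\ge C\big(\lambda^{-2}\log(1/\lambda)+\lambda^{-1}\log(1/\delta)\big),$$
then with probability at least $1-\delta$, Algorithm 1 returns $h$ with $\operatorname{err}(h)\le\lambda$ and $r(h)\ge r(h^*)$. In particular, the benchmark $r(h^*)$ can be taken to be $r^*$ or $r_\lambda$.

## 6 Lower Bounds

The obvious hard instance, data near a sphere, is too easy. Polynomials of degree $m$ on a fixed algebraic hypersurface span $O(m^{D-1})$ dimensions. Taylor truncation therefore improves Lemma 3 on such a surface by a factor $(\log\log(1/\eta))^{D-1}$. We construct an OCSVM boundary with no such saving.

Call a finite set $Y$ *balanced* if $f_Y=\sum_{y\in Y}\alpha_y\varphi(y)$ with every $\alpha_y>0$.

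**Proposition 8 (A Hard Decision Boundary).** Let $D\ge2$. The interior of $\mathcal X$ contains a balanced set $Y$ and a compact set $\Gamma\subset\{f_Y=1\}\setminus Y$, on which $\nabla f_Y\ne0$, with the following property. For every $m\ge2$ and $N=m^{D-1}$, there are $p_1,\dots,p_N\in\Gamma$ and $g_1,\dots,g_N\in\mathcal H$ such that
$$g_j(p_i)=\mathbf 1\{i=j\},\qquad g_j|_Y=0,\qquad\|g_j\|\le e^{Cm}.$$

The boundary can thus be moved independently at $N$ places, and a learner must find out where it has moved.

**Theorem 9 (Lower Bounds).** We have
$$n^*\ge c\lambda^{-1}\big(\min\{\ell(\varepsilon),1/\lambda\}+\log(1/\delta)\big).$$
Also, for every $\varepsilon>0$ there is a finite $S\subset\mathcal X$ such that every $T\subset S$ with $r(T)\le(1+\varepsilon)r(S)$ has $|T|\ge c\ell(\varepsilon)$.

Combining Theorems 5, 7 and 9 gives our main result.

**Corollary 10 (Minimax Rate).** For all $\lambda,\varepsilon,\delta$ in our range, including $\varepsilon=0$,
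$$c\,\frac{\min\{\ell(\varepsilon),\frac1\lambda\}+\log\frac1\delta}{\lambda}\ \le\ n^*(\lambda,\varepsilon,\delta)\ \le\ C\,\frac{\min\{\ell(\varepsilon),\frac1\lambda\log\frac1\lambda\}+\log\frac1\delta}{\lambda}.$$

**Comparing with Known Guarantees.** At $\varepsilon=\lambda$ and fixed $\delta$, SONAR's bound is $\tilde O(\lambda^{-4})$ and general coresets give $\tilde O(\lambda^{-2})$. The true rate is $\Theta(\lambda^{-1}\log^{D-1}(1/\lambda))$. At $\varepsilon=0$, both earlier bounds are infinite, as is the one from Taylor truncation.

## 7 Consequences under Non-Stationarity

Suppose now that the stream consists of independent points in stationary phases with unknown endpoints. The adaptive guarantee of Suk and Kpotufe asks for phases of length $\tilde\Omega((\varepsilon\lambda)^{-2})$. Corollary 10 gives the length that is actually needed.

**Corollary 11 (Recovery Time).** Run the procedure of Theorem 5 or 7 on the latest $n$ points, with $n$ as in that theorem. At each step whose window lies in a single phase, (1) holds for that phase with probability at least $1-\delta$. Conversely, any procedure with this guarantee $n$ steps after a change has $n$ at least the bound of Theorem 9. This is so even for one change, of total variation at most $8\lambda$.

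## 8 Conclusion/Discussion

For the Gaussian kernel, margin accuracy costs $\log^{D-1}(1/\varepsilon)$ points per unit of $1/\lambda$, until the total reaches about $\lambda^{-2}$. Further accuracy then costs at most one more factor of $\log(1/\lambda)$. We do not know whether that factor is necessary.

Our upper bounds concern sample size only. Both procedures store their window, we make no running-time claim for Algorithm 1, and we have not tracked how the constants grow with $D$. It remains open whether these rates can be reached with SONAR's time and memory.

## Appendix A: Proofs of Theoretical Results

Theorem 12 and Lemmas 13–17 are in Appendix B. We abbreviate plurisubharmonic to *psh*.

### A.1 Proof of the Width Bound (Lemma 3)

The ball $\mathcal B=\{f:\|f\|\le2\}$ is compact under locally uniform convergence on $\mathbb C^D$, by weak compactness, (4) and Montel's theorem. Fix $(f_0,x_0)\in\mathcal B\times\mathcal X$ and use coordinates $(z',t)$ centered at $x_0$.

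The function $f_0(0,\cdot)-1$ tends to $-1$ along the real axis, so its zeros are isolated. It therefore has none in some annulus $a\le|t|\le2a$. Choose $b>0$ and a neighborhood of $f_0$ so that, for $f$ in this neighborhood and $\|z'\|_\infty\le2b$, the function $f(z',\cdot)-1$ has no zeros in the annulus and a fixed number $d$ of zeros in $|t|<a$. Let $W(z',\cdot)$ be the monic polynomial with those zeros. Its coefficients are holomorphic in $z'$, by Weierstrass preparation.

For $\|g\|\le1$, define $R_0,\dots,R_{d-1}$ by
$$\sum_{j<d}R_j(z')t^j=\frac1{2\pi i}\oint_{|\zeta|=2a}\frac{g(z',\zeta)}{W(z',\zeta)}\cdot\frac{W(z',\zeta)-W(z',t)}{\zeta-t}\,d\zeta.$$
By Cauchy's formula, this equals $g(z',t)$ wherever $W(z',t)=0$. Each $R_j$ is holomorphic and linear in $g$. Since $|W|\ge a^d$ on the contour, $|R_j|\le C_0$ for a constant $C_0$ independent of $f$ and $g$.

Require every $R_j$ to vanish to order $m$ at $0$. This imposes at most $2dm^{D-1}$ continuous real linear conditions on $g$. Under them, the Schwarz lemma gives $|R_j|\le C_02^{-m}$ for $\|z'\|_\infty\le b$. Hence $|g|=O(2^{-m})$ on the part of $\{f=1\}$ in the box $\{\|z'\|_\infty<b,\ |t|<a\}$.

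Finitely many such products of a neighborhood and a box cover $\mathcal B\times\mathcal X$. So for each $f\in\mathcal B$ there is a closed subspace of codimension at most $Cm^{D-1}$ whose unit vectors satisfy $|g|\le C2^{-m}$ on $\mathcal X\cap\{f=1\}$. Take its orthogonal complement, with $m=\lceil\log_2(C/\eta)\rceil$. If $D=1$, the $R_j$ are constants, and $m=1$ already gives $\eta=0$. ∎

### A.2 Proof of the Coreset Bound (Theorem 4)

Write $f_S=\sum_i\alpha_i\varphi(x_i)$ with $\alpha_i\ge0$ and $f_S(x_i)=1$. Then $\sum_i\alpha_i=\|f_S\|^2$, so $w=f_S/\|f_S\|^2$ is a convex combination of the $\varphi(x_i)$, of norm $r(S)$.

Let $L$ be given by Lemma 3 with $\eta=\varepsilon/4$. By Carathéodory's theorem, a convex combination $w'$ over a set $T$ of at most $\dim L+1$ of these points has the same projection on $L$ as $w$. Thus $\|w'\|\le r(S)+2\eta\le(1+\varepsilon)r(S)$. Finally, $\langle f_T,w'\rangle\ge1$ gives $r(T)\le\|w'\|$. ∎

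### A.3 Proof of the Guarantee for OCSVM (Theorem 5)

The margin is $(1-\varepsilon)r(S)\ge(1-\varepsilon)r^*$ almost surely. For the error, let $T$ be a coreset of accuracy $\varepsilon^2/16$, and let $k\le C\ell(\varepsilon)$ be the bound on its size from Theorem 4. By (2), whenever $T\subset U\subset S$,
$$\|f_S-f_U\|^2\le\|f_S\|^2-\|f_T\|^2\le\varepsilon^2/4.\tag{6}$$

Split the indices into $2k$ fixed blocks of size at least $n/(4k)$. Call the points $U$ in a union of $k$ blocks *bad* if $P(f_U<1-\varepsilon/2)>\lambda$ and yet $f_U\ge1-\varepsilon/2$ on the other blocks. By independence, some union is bad with probability at most $4^ke^{-\lambda n/4}\le\delta$.

Otherwise, choose a union $U\supset T$. By (6), $f_U\ge1-\varepsilon/2$ on $S$. Since $U$ is not bad, (6) gives
$$P(f_S<1-\varepsilon)\le P(f_U<1-\varepsilon/2)\le\lambda.\qquad∎$$

### A.4 Proof of Sparsification (Theorem 6)

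Fix an integer $q\ge2$, depending only on $D$, such that $b=3(4qD)^D$ satisfies $(3/4)^{q-2}\le1/(16b)$. Put
$$\kappa=\frac1{32b},\qquad\Lambda=3n^q,\qquad\eta=\frac{\kappa}{2n\Lambda},\qquad k=\Big\lceil\frac1{\kappa\mu}+C_0\log^Dn\Big\rceil,$$
with $C_0$ chosen below. Write $f=f_S=\sum_i\alpha_i\varphi(x_i)$ with $\alpha_i\ge0$, using at most one copy of any repeated point. If at most $k$ coefficients are positive, take $h=f$. Assume otherwise, so that $k<n$.

**Choosing a Weight.** Let $\psi$ be the feature map of $K^{1/(2q)}$, and let $E$ be the span of the vectors $\psi_i=\psi(x_i)$. For $t\ge0$, let $B$ minimize
$$\operatorname{tr}B-\log\det B+\frac tq\sum_i\alpha_i\langle\psi_i,B\psi_i\rangle^q$$
over positive definite operators on $E$. The objective is strictly convex and coercive, so $B$ is unique and continuous in $t$. With $\Pi_E$ the projection on $E$, set
$$e(x)=B^{1/2}\Pi_E\psi(x),\qquad M_i=|e(x_i)|^{2q}>0,\qquad u_i=e(x_i)/|e(x_i)|.$$
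The first-order condition can be written in two ways:
$$B^{-1}=I+\sum_ia_ia_i^\top,\qquad I-B=t\sum_i\alpha_iM_i\,u_iu_i^\top,$$
where $a_i=(t\alpha_i)^{1/2}|e(x_i)|^{q-1}\psi_i$. In particular $0\prec B\preceq I$.

The trace of $I-B$ is $0$ at $t=0$ and never exceeds $n$. Hence, as $t\to\infty$, $M_i\to0$ whenever $\alpha_i>0$. So $B\to0$ on a subspace of dimension greater than $k$, and we can fix $t$ with $\operatorname{tr}(I-B)=k$. Then $\pi_i=t\alpha_iM_i/k$ is a probability vector. Writing $c_{ij}=\langle u_i,u_j\rangle^2$, we have
$$\sum_j\pi_jc_{ij}\le1/k\quad\text{for every }i.\tag{7}$$

**Approximating Features Relative to the Weight.** We claim that the span $L$ of some $bk$ or fewer sample features satisfies
$$\operatorname{dist}(\varphi(x_i),L)\le\eta M_i\quad\text{for every }i.\tag{8}$$
For a finite set $T$, let $\varrho_T(x)=\operatorname{dist}(\psi(x),\operatorname{span}\psi(T))$.

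Since $\operatorname{tr}(I-B)=k$, at most $2k$ eigenvalues of $\sum_ia_ia_i^\top$ exceed $1$. Every $a_i$ is within distance $1$ of the span of the corresponding eigenvectors. By Lemma 13, there is a set $T_1$ of at most $2k$ sample points with every $a_i$ within $2k+1\le2n$ of $\operatorname{span}\psi(T_1)$. A unit vector $g\in E$ orthogonal to $\psi(T_1)$ thus has $\langle g,B^{-1}g\rangle\le5n^3$. By Cauchy–Schwarz,
$$\varrho_{T_1}(x_i)^2\le5n^3|e(x_i)|^2.$$

Next, Taylor expansion puts $\psi(\mathcal X)$ within $2^{-m}$ of a subspace of dimension at most $m^D$. For any constant $C_1$, Lemma 13 then gives a set $T_2$ with $\varrho_{T_2}(x_i)\le n^{-C_1}$ for all $i$ and $|T_2|\le C_0\log^Dn\le k$, where $C_0$ depends only on $C_1$ and $D$.

Apply Lemma 14 to $T=T_1\cup T_2$ and use $\varrho_T^{4q}\le\varrho_{T_1}^{2q}\varrho_{T_2}^{2q}$. It puts every $\varphi(x_i)/M_i$ within $C(5n^3)^qn^{-2qC_1}$ of a subspace of dimension at most $bk$. Choose $C_1$ so that this distance is at most $\eta/(n+1)$. One more use of Lemma 13 proves (8).

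**Choosing the Points to Give Up.** The map $\varphi(x_i)\mapsto\psi_i^{\otimes2q}$ preserves inner products, and $B\preceq I$. So $\varphi(x_i)/M_i\mapsto u_i^{\otimes2q}$ extends to a linear contraction. By (8), the unit vectors $u_i^{\otimes2q}$ are within $1/2$ of a subspace of dimension at most $bk$. Their second-moment operator under $\pi$ has trace at least $3/4$ on that subspace. Its squared Hilbert–Schmidt norm therefore satisfies
$$\sum_{i,j}\pi_i\pi_jc_{ij}^{2q}\ge\frac1{2bk}.\tag{9}$$

Let $p(c)=c^{q-1}(2c-1)$. Treating $c\ge3/4$ and $c<3/4$ separately shows that, on $[0,1]$,
$$\tfrac12c^{2q}-2(3/4)^{q-2}c\le p(c)\le c.$$
Define
$$\operatorname{gain}_j=\sum_i\pi_ip(c_{ij}),\qquad\operatorname{loss}_j=\frac1n\#\{i:c_{ij}>1/2\}.$$
By (7), $\operatorname{gain}_j\le1/k$ and $\sum_j\pi_j\operatorname{loss}_j\le2/k$. By (7) and (9),
$$\sum_j\pi_j\operatorname{gain}_j\ge\frac1{4bk}-\frac1{8bk}=\frac{4\kappa}k.$$
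Hence some $j$ has $\operatorname{gain}_j-\kappa\operatorname{loss}_j\ge2\kappa/k$. For this $j$, we get $\operatorname{gain}_j\ge2\kappa/k$ and $\operatorname{loss}_j\le1/(\kappa k)\le\mu$. We give up the points with $c_{ij}>1/2$ and keep the rest.

**Perturbing and Projecting.** Let
$$v(x)=\frac\kappa k|e(x)|^{2q}+|e(x)|^2\langle e(x),u_j\rangle^{2q-2}-2\langle e(x),u_j\rangle^{2q}.$$
For every unit $u\in E$, the function $\langle e(\cdot),u\rangle$ has norm at most $1$ in $\mathcal H_{1/(2q)}$. Expanding in an orthonormal basis and using (4) gives $\|v\|\le n^q+n+2\le\Lambda$.

We have $v(x_i)=M_i(\kappa/k-p(c_{ij}))$, which is at least $\kappa M_i/k$ at every kept point. Also,
$$\langle f,v\rangle=\frac kt\Big(\frac\kappa k-\operatorname{gain}_j\Big)\le-\frac\kappa t.$$
With $\theta=\kappa/(t\Lambda^2)$, the function $h_0=f+\theta v$ therefore satisfies $\|h_0\|\le\|f\|$.

Let $h$ be the projection of $h_0$ on $L$, so that $\|h\|\le\|f\|$ too. By (8), $\operatorname{dist}(f,L)\le\eta k/t\le\theta\Lambda$, whence $\|h-h_0\|\le2\theta\Lambda$. As $h-h_0\perp L$, (8) also gives
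$$|h(x_i)-h_0(x_i)|\le2\theta\Lambda\eta M_i\le\theta\kappa M_i/k.$$
So $h(x_i)\ge f(x_i)\ge1$ at every kept point. ∎

### A.5 Proof of the Full Margin Guarantee (Theorem 7)

By Chernoff's bound, $h^*$ rejects at most $\frac{29}{32}\lambda n$ sample points, except with probability $e^{-c\lambda n}$. Apply Theorem 6 with $\mu=\lambda/32$ to the points it accepts. This gives a candidate for Algorithm 1 of norm at most $\|h^*\|$, which proves the margin claim.

For the error, we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of VC dimension at most $m$ and an empirical measure $\hat P$ on $n'$ i.i.d. points, some member $A$ has $P(A)-\hat P(A)>u\sqrt{P(A)}$ with probability at most $4(2n'+1)^me^{-n'u^2/4}$.

Our bound on $n$ ensures $\lambda n\ge C(m\log n+\log(1/\delta))$, and in particular $m\le n/31$. Fix $m$ indices and condition on their points. The sets $\{h<1\}$, for $h$ in the span of their features, have VC dimension at most $m$. A candidate rejects at most a $\frac{31}{32}\lambda$ fraction of the other $n-m$ points. Take $u=\sqrt\lambda/32$ and sum over the choices of indices. Some candidate has error above $\lambda$ with probability at most $4n^m(2n+1)^me^{-c\lambda n}\le\delta/2$.

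It remains to check the two benchmarks. For $r^*$, take $h^*=f^*:=f_{\operatorname{supp}P}$. For $r_\lambda$, note that (5) is always at least $-\lambda\rho$, and is at most $-\lambda^2/6$ at $(\lambda f^*/3,\lambda/3)$. Hence $\rho_\lambda\ge\lambda/6$. The left derivative in $\rho$ at the optimum is nonpositive, so $\operatorname{err}(w_\lambda/\rho_\lambda)\le\lambda-\rho_\lambda\le\frac56\lambda$. ∎

### A.6 Construction of the Hard Boundary (Proposition 8)

Take $Y$, $f=f_Y$ and $x_0$ from Lemma 16, and $V,\Xi,U,R_0$ from Lemma 17. The set $V'=\{z\in V:\partial_Df(z)\ne0\}$ is a closed submanifold of the Stein manifold $\{\partial_Df\ne0\}$. It is therefore Stein, and $z'$ is a local coordinate everywhere on it. We interpolate on $V'$ and then extend to $\mathbb C^D$.

**The Points.** As in A.1, the fiber $\{z\in V:z'=x_0'\}$ is discrete. Choose $R_1>\max\{R_0,|\Xi(x_0)|\}$ so that the compact set $V\cap\{|\Xi|=R_1\}$ misses this fiber. For small $a>0$, we have $\|z'-x_0'\|_\infty\ge2a$ on that set.

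Near $x_0$, the real level set is a graph. Let $\Gamma$ be the part over the cube $\|x'-x_0'\|_\infty\le a$. After shrinking $a$, it lies in $V'\cap\{|\Xi|<R_1\}$ and in the interior of $\mathcal X$, and it avoids $Y$. Let $p_1,\dots,p_N\in\Gamma$ lie over the uniform grid with $m$ nodes per coordinate. Fix $j$.

**The Weight.** Let $\omega_l(z_l)$ be the monic polynomial vanishing at the $m$ nodes in coordinate $l$. Let $Q(z')$ be the tensor-product Lagrange polynomial equal to $1$ at $p_j'$ and to $0$ at the other grid points. Its one-dimensional denominators have modulus at least
$$(2a/m)^{m-1}(m-1)!/2^{m-1}\ge e^{-Cm}.$$
Define the psh function
$$\Psi=(D-1)\log\Big(|Q|^2+\sum_{l<D}|\omega_l|^2\Big).$$
Since $U<0$ and $U\to0$ at infinity, there are $R_2>R_1$ and $U_0$ with $\max_{|\xi|=R_1}U<U_0<\min_{|\xi|=R_2}U$. We have $\Psi\le Cm$ on $\{|\Xi|\le R_2\}$. On $V\cap\{|\Xi|=R_1\}$ some $|\omega_l|$ is at least $a^m$, so $\Psi\ge-Cm$ there.

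For a large constant $C_1$, the function $\Psi_1=C_1m(U\circ\Xi-U_0)$ is thus strictly below $\Psi$ on $V\cap\{|\Xi|=R_1\}$ and strictly above it on $V\cap\{|\Xi|=R_2\}$. Consequently
$$\Phi=\begin{cases}\Psi,&|\Xi|\le R_1,\\ \max\{\Psi,\Psi_1\},&R_1\le|\Xi|\le R_2,\\ \Psi_1,&|\Xi|\ge R_2\end{cases}$$
is psh on $V'$. It satisfies $\Phi(p_j)=0$, and $\Phi\le Cm$ on all of $V'$.

**Interpolating on the Level Set.** Apply Theorem 12 on $V'$ with $F=z'-p_j'$, $\nu=1$, and data $1$ at $p_j$ and $0$ on the rest of its fiber. We obtain a holomorphic $g$ with $g(p_j)=1$ and
$$\int_{V'}|g|^2e^{-\Phi}(1+|z'-p_j'|^2)^{-D}\,|dz'\wedge d\bar z'|\le C.$$
Near $p_i$ with $i\ne j$, the weight $e^{-\Phi}$ is at least a positive multiple of $|z'-p_i'|^{-2(D-1)}$. This is not integrable, so $g(p_i)=0$.

The expansion of $f$ gives
$$|f(z)|\le\sum_y\alpha_y\,e^{(|\operatorname{Im}z|^2-|\operatorname{Re}z-y|^2)/2}.\tag{10}$$
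Hence $|\operatorname{Re}z|\le|\operatorname{Im}z|+C$ on $V$. Together with $\Phi\le Cm$, this yields
$$\int_{V'}|g|^2e^{-|\operatorname{Im}z|^2/4}\,|dz'\wedge d\bar z'|\le e^{Cm}.$$

**Extending to the RKHS.** Apply Theorem 12 on $\{\partial_Df\ne0\}$ to the form $g\,dz'$, with $F=f-1$, $\nu=1/4$ and weight $|\operatorname{Im}z|^2/4$. We obtain a holomorphic $G$ with $G=g\,\partial_Df$ on $V'$. By (10), $(1+|f-1|^2)^{5/4}\le Ce^{5|\operatorname{Im}z|^2/4}$, so
$$\int|G|^2e^{-3|\operatorname{Im}z|^2/2}\le e^{Cm}.$$
Being locally square integrable, $G$ extends holomorphically across the analytic set $\{\partial_Df=0\}$. After symmetrizing, (3) gives $\|G\|_{3/4}\le e^{Cm}$.

Multiply $G$ by the fixed function $e^{-|x|^2/8}\prod_{y\in Y}|x-y|^2\in\mathcal H_{1/4}$. By (4), the product has norm at most $e^{Cm}$ in $\mathcal H$. It vanishes on $Y$ and at every $p_i$ with $i\ne j$. Its modulus at $p_j$ is at least $c$, by compactness of $\Gamma$. Dividing by its value at $p_j$ gives $g_j$. ∎

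### A.7 Proof of the Lower Bounds (Theorem 9)

**Dependence on the Confidence.** Let $|x|=1/2$. Let $P_0$ be the point mass at $0$, and let $P_1$ put mass $1-2\lambda$ at $0$ and $2\lambda$ at $x$. A detector satisfying (1) for $P_1$ accepts both points. Its margin is then at most $\sqrt{(1+e^{-1/8})/2}<0.98$, so it fails for $P_0$. Considering the all-zero sample gives $\delta\ge(1-\delta)(1-2\lambda)^n$, that is, $n^*\ge c\lambda^{-1}\log(1/\delta)$.

For the first claim, we may now assume that $D\ge2$ and that $\min\{\ell(\varepsilon),1/\lambda\}$ exceeds a large constant.

**A Fixed Price for Each Extra Point.** Take the objects of Proposition 8. Put $\Lambda=e^{C_2m}$, with $C_2$ so large that $\|g_j\|\le\Lambda$ and $\Lambda/N$ exceeds a large constant. Apply Lemma 15 with $\beta=\Lambda^{-4}$ and $\gamma=\Lambda^{-8}$. Set $S=Y\cup\{q_1,\dots,q_N\}$ and $\tau=2\beta\gamma$.

Since $g_j$ is $\Lambda$-Lipschitz, $p_j$ is at least $1/\Lambda$ from $Y$ and from the other $p_i$. The points of $Y$ and all the $q_j,q_j^+$ are therefore distinct, and $f_S=f_1$.

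Given $s\in\{-1,0,1\}^N$, let $\zeta=1/(16N)$ and $u_s=\gamma\sum_j(s_j+\zeta)g_j$. Then $u_s=0$ on $Y$ and $\|u_s\|\le2\gamma N\Lambda$. Moving from $p_j$ to $q_j$ or $q_j^+$ changes $u_s$ by at most $C\gamma N^2\Lambda\beta\le\gamma\zeta$. At both points, then, $\gamma s_j\le u_s\le\gamma(s_j+2\zeta)$. Since $\langle f_1,u_s\rangle=\beta\sum_ju_s(q_j)$ and $\|u_s\|^2\le\tau/8$,
$$\|f_1+u_s\|^2\le\|f_1\|^2+\tau\Big(\sum_js_j+\tfrac14\Big).\tag{11}$$

Conversely, suppose $h=f_1+u$ accepts $S$, and let $A=\{j:h(q_j^+)\ge1\}$. Then $u\ge0$ on $S$, and $u(q_j)\ge\gamma-C\gamma\|u\|$ for $j\in A$. Therefore
$$\|h\|^2-\|f_1\|^2\ge\tau|A|-CN\tau\|u\|+\|u\|^2\ge\tau\big(|A|-\tfrac14\big),\tag{12}$$
where the last step minimizes over $\|u\|$ and uses $C^2N^2\tau\le1$.

**The Hard Distributions.** Take the largest $m$ with $\varepsilon\le\tau/16$ and $(N+|Y|+8)\lambda<1$. Then $N\ge c\min\{\ell(\varepsilon),1/\lambda\}$. Let $k=\lfloor N/2\rfloor$, and let $\sigma$ contain one index from each pair $\{2i-1,2i\}$, $i\le k$, chosen uniformly and independently. The distribution $P_\sigma$ gives mass $8\lambda/k$ to each $q_j^+$ with $j\in\sigma$. It spreads the remainder uniformly over $S$, so every point of $S$ has mass above $\lambda$.

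Suppose $h$ satisfies (1) for $P_\sigma$. Then it accepts $S$, and $|\sigma\setminus A|\le k/8$. For $s=\mathbf 1_\sigma$, the function $f_1+u_s$ accepts the support of $P_\sigma$. So (11) gives
$$\|h\|^2\le(r^*)^{-2}+4\varepsilon\le\|f_1\|^2+\tau\big(k+\tfrac12\big).$$
By (12), $|A|\le k$. Hence $|A\triangle\sigma|\le k/4$.

Now let $n\le k/(64\lambda)$. By Markov's inequality, with probability at least $1/2$ the sample contains at most $k/4$ of the points $q_j^+$. Given the sample and the procedure's randomness, the choices in the remaining pairs are independent and uniform. Each such pair meets $A\triangle\sigma$ with probability at least $1/2$. So, with conditional probability at least $1/2$, at least half of them do, and $|A\triangle\sigma|\ge3k/8$. The procedure thus fails with probability at least $1/4>\delta$ for some $\sigma$.

**Coresets.** We may assume that $\ell(\varepsilon)$ is large. Take the largest $m$ with $\varepsilon\le\tau/16$, so that $N\ge c\ell(\varepsilon)$. If $T\subset S$ omits $q_j$, then (11) with $s=-\mathbf 1_{\{j\}}$ gives $\|f_T\|^2\le\|f_1\|^2-3\tau/4$. But $r(T)\le(1+\varepsilon)r(S)$ forces $\|f_T\|^2\ge\|f_1\|^2-4\varepsilon\ge\|f_1\|^2-\tau/4$. So $T$ contains every $q_j$. ∎

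### A.8 Proof of the Recovery Time (Corollary 11)

A window inside one phase is an i.i.d. sample, which gives the first claim. For the converse, let the first phase be the point mass at $0$ or the uniform distribution on $S$, according to which bound in A.7 is larger. The corresponding hard distributions are within total variation $8\lambda$ of it. A learner can simulate this fixed phase itself, so the argument of A.7 applies unchanged. ∎

## Appendix B: Auxiliary Lemmas for Proofs

We use the following extension theorem without proof.

**Theorem 12 (Ohsawa, 1988; see also Guan and Zhou, 2015).** Let $X$ be a Stein manifold of dimension $d$, let $\Phi$ be psh on $X$, and let $\nu>0$. Let $F=(F_1,\dots,F_p)$ be holomorphic, with $dF_1\wedge\dots\wedge dF_p\ne0$ on $Z=\{F=0\}$. For every holomorphic $(d-p)$-form $\omega$ on $Z$ for which the right side below is finite, there is a holomorphic $d$-form $\Omega$ on $X$ that equals $\omega\wedge dF_1\wedge\dots\wedge dF_p$ along $Z$ and satisfies
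$$\int_Xe^{-\Phi}(1+|F|^2)^{-p-\nu}|\Omega\wedge\bar\Omega|\le C_{p,\nu}\int_Ze^{-\Phi}|\omega\wedge\bar\omega|.$$
When $p=d$, the last integral is a sum over the discrete set $Z$.

The next lemma is the usual maximum-volume argument.

**Lemma 13.** Suppose vectors $a_1,\dots,a_n$ in a Hilbert space are within $\eta$ of a subspace of dimension $m$. Then for some $I$ with $|I|\le m$, they are within $(|I|+1)\eta$ of $\operatorname{span}\{a_i:i\in I\}$.

*Proof.* Project the vectors on the subspace. Among the projections, choose a basis of their span with maximal volume, indexed by $I$. By Cramer's rule, each projection has coefficients in $[-1,1]$ in this basis. Use the same coefficients for the original vectors. ∎

**Lemma 14.** Let $s=1/(2q)$, let $\psi$ be the feature map of $K^s$, and let $T\subset\mathbb R^D$ be finite. There is a subspace $J\subset\mathcal H$ of dimension at most $(4qD)^D|T|$ such that, for all $x\in\mathbb R^D$,
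$$\operatorname{dist}(\varphi(x),J)\le C\operatorname{dist}(\psi(x),\operatorname{span}\psi(T))^{4q},$$
where $C$ depends only on $q$ and $D$.

*Proof.* Let $J^\perp$ consist of the functions vanishing to order at least $4qD$ at every point of $T$. Take $G\in J^\perp$ with $\|G\|\le1$ and $G(x)\ne0$. By (4), the psh function
$$\Phi(z)=s\log|G(z)|-\tfrac s2\operatorname{Re}\big((z-x)\cdot(z-x)\big)$$
is at most $2s|\operatorname{Im}z|^2-\frac s2|z-x|^2$. Theorem 12 with $F=z-x$ and $\nu=1$ gives an entire $g$ with $g(x)=1$ and
$$\int|g|^2e^{-\Phi}(1+|z-x|^2)^{-D-1}\le C|G(x)|^{-s}.$$
Near $t\in T$, the weight $e^{-\Phi}$ is at least a positive multiple of $|z-t|^{-2D}$, so $g(t)=0$. After symmetrizing, (3) and the bound on $\Phi$ give $\|g\|_s^2\le C|G(x)|^{-s}$.

On the other hand, $1=g(x)\le\|g\|_s\operatorname{dist}(\psi(x),\operatorname{span}\psi(T))$. Combine the two inequalities and take the supremum over $G$. ∎

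**Lemma 15.** Let $Y$ be balanced and $f=f_Y$. Let $\Gamma\subset\{f=1\}\setminus Y$ be a compact subset of the interior of $\mathcal X$ on which $\nabla f\ne0$. The following holds with constants depending on $Y$ and $\Gamma$. For $p_1,\dots,p_N\in\Gamma$ and $0<\gamma\le\beta\le c/N$, there are points $q_j,q_j^+\in\mathcal X$ and a function
$$f_1=\sum_{y\in Y}\alpha_y'\varphi(y)+\beta\sum_j\varphi(q_j),\qquad\alpha'_y>0,$$
such that $f_1=1$ on $Y$, $f_1(q_j)=1$ and $f_1(q_j^+)=1-\gamma$. Moreover,
$$\|f_1-f\|\le N\beta,\qquad|q_j-p_j|\le CN\beta,\qquad|q_j^+-q_j|\le C\gamma.$$

*Proof.* Let $v_j=\nabla f(p_j)/|\nabla f(p_j)|$. By compactness there is $c_0>0$ such that each segment $\{p_j+tv_j:|t|\le c_0\}$ lies in $\mathcal X$, and $f$ has derivative at least $2c_0$ along it.

Let $\Pi$ project on the orthogonal complement of $\varphi(Y)$, and let $t_0=N\beta/c_0$. For $t\in[-t_0,t_0]^N$, put
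$$f^t=f+\beta\sum_j\Pi\varphi(p_j+t_jv_j).$$
Then $f^t=1$ on $Y$ and $\|f^t-f\|\le N\beta$. So $f^t(p_j+t_jv_j)-1$ has the sign of $t_j$ when $|t_j|=t_0$. By the Poincaré–Miranda theorem, these $N$ continuous functions of $t$ have a common zero. At that zero, set $q_j=p_j+t_jv_j$ and $f_1=f^t$.

The coefficients on $Y$ have moved by $O(N\beta)$, so they remain positive. Along each segment $f_1$ has derivative at least $c_0$, which yields $q_j^+$. ∎

**Lemma 16.** For $D\ge2$, the interior of $\mathcal X$ contains a balanced set $Y$ with the following properties.

(i) Some interior point $x_0\notin Y$ has $f_Y(x_0)=1$ and $\partial_Df_Y(x_0)\ne0$.

(ii) Let $(z,w)\in\mathbb C^D\times\mathbb C$ be nonzero, with $z\cdot z=0$. For some $\theta$, exactly one of the numbers $\operatorname{Re}(e^{i\theta}w)$ and $\operatorname{Re}(e^{i\theta}y\cdot z)$, $y\in Y$, attains their maximum.

*Proof.* The pair $\{\pm e_1/4\}$ is balanced. Its solution $f_0$ is a multiple of $e^{-|x|^2/2}\cosh(x_1/4)$, which is strongly log-concave. So $\mathcal K=\{f_0\ge1\}$ is a convex body with smooth boundary and with $0$ in its interior. From $2\log\cosh t\le t^2$, it lies in $\{|x|^2\le1/15\}$.

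Apply Lemma 15, with small $\beta$, to a fine finite net of $\partial\mathcal K$ that avoids the pair. This produces balanced sets $Y$ arbitrarily close to $\partial\mathcal K$ in Hausdorff distance, with $f_Y$ arbitrarily close to $f_0$. Balance is preserved under small perturbations, since the Gram matrix is invertible. So we may also assume that any $D-1$ disjoint pairs in $Y$ have linearly independent differences.

The function $f_0$ crosses the level $1$ transversally on the $x_D$-axis, and hence so does $f_Y$. Its level set is a hypersurface near the crossing, which gives (i).

Let $H$ be the support function of $\mathcal K$. Smoothness gives $H(u+u')<H(u)+H(u')$ for distinct unit vectors, with a uniform gap once their angle is at least $\pi/(2D)$. So if $Y$ is close enough to $\partial\mathcal K$, two such directions have no common maximizer in $Y$. Also, $\max_{y\in Y}y\cdot u>0$ for every unit $u$.

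If $z=0$, (ii) holds with $e^{i\theta}w>0$. Otherwise $\operatorname{Re}z$ and $\operatorname{Im}z$ are orthogonal and of equal nonzero length, so $\operatorname{Re}(e^{i\theta}z)$ rotates uniformly in a plane. On a half-circle of angles we have $\operatorname{Re}(e^{i\theta}w)\le0$, and there only points of $Y$ can attain the maximum.

Choose $D-1$ angles in this half-circle, pairwise at least $\pi/(2D)$ apart. Avoid the finitely many angles at which $\operatorname{Re}(e^{i\theta}(y-y')\cdot z)=0$ for a pair with $(y-y')\cdot z\ne0$. If each chosen angle had two maximizers, we would get $D-1$ disjoint pairs whose differences are orthogonal to the plane. This is impossible for linearly independent vectors in $\mathbb R^D$. ∎

**Lemma 17.** Let $Y$ be as in Lemma 16, $V=\{z\in\mathbb C^D:f_Y(z)=1\}$, and $\Xi(z)=(z,z\cdot z/2)$. There are $R_0>0$ and a smooth negative function $U$ on $\mathbb C^{D+1}\setminus\{0\}$, tending to $0$ at infinity, such that $U\circ\Xi$ is psh near every point of $V$ with $|\Xi|\ge R_0$.

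*Proof.* Let $Z$ be the compact set of unit vectors $(z,w)$ such that $z\cdot z=0$ and the maximum of $\operatorname{Re}w$ and the $\operatorname{Re}(y\cdot z)$, $y\in Y$, is attained at least twice. By Lemma 16, $Z$ contains no full circle $\{e^{i\theta}\xi\}$.

On $V$, with $w=z\cdot z/2$, we have
$$e^w=\sum_y\alpha_ye^{-|y|^2/2}e^{y\cdot z}.$$
The two largest real parts among the exponents $w$ and $y\cdot z$ therefore differ by at most a constant. Also $|z\cdot z|/|\Xi|^2\le2/|\Xi|$. So every limit point of $\Xi/|\Xi|$, as $z\to\infty$ in $V$, lies in $Z$. It suffices to make $U$ psh on an open cone containing $Z$.

Choose a smooth $\chi\ge0$ on the unit sphere that vanishes exactly on $Z$, and extend it to be constant along real rays. Define
$$p(\xi)=\frac1{4\pi}\int_0^{2\pi}(\theta-\pi)^2\chi(e^{i\theta}\xi)\,d\theta.$$
Two integrations by parts give
$$\frac{d^2}{dt^2}\Big|_{t=0}p(e^{it}\xi)=\frac1{2\pi}\int_0^{2\pi}\chi(e^{i\theta}\xi)\,d\theta-\chi(\xi).$$
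This is positive on $Z$, because $Z$ contains no full circle. As $p$ is constant along rays, its Levi form at $\xi\in Z$ is positive on the line $\mathbb C\xi$.

The Levi form of $\log|\xi|^2$ is positive semidefinite, with kernel exactly $\mathbb C\xi$. By compactness, $u=\log|\xi|^2+ap$ has positive definite Levi form on $Z$ for small $a>0$. For small $b>0$, so does $U=-e^{-bu}$, since
$$i\partial\bar\partial U=be^{-bu}\big(i\partial\bar\partial u-b\,i\partial u\wedge\bar\partial u\big).$$
Finally, $U$ is negative and homogeneous of degree $-2b$. It therefore tends to $0$ at infinity and is psh on an open cone containing $Z$. ∎
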